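\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Capacity}{\mathcal{C}}
\newcommand{\nn}[1]{\|#1\|_{L^2}}
\newcommand{\head}[1]{\vspace{0.15cm}\noindent{\bf #1}}
\newcommand{\pf}{\vspace{0.1cm}\noindent{\em Proof:} }
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{The Capacity of Noiseless Linear Measurements\\ for Power-Law Signals and for Heavy Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two exact capacities are determined for recovery of a vector $\beta\in\mathbb{R}^N$ from $n$ noiseless, non-adaptive linear measurements, with failure probability tending to zero. First, suppose the error of best $L$-term approximation decays asymptotically like $L^{-s}$, with $L$ and $N/L$ large. A Gaussian matrix and a polynomial-time successive decoder match that error at every rate $L\log(N/L)/n$ below $s$. Above $s$, no matrix and decoder can match it for signals with independent stable entries, which obey this power law. Second, fix $0<p\le2$ and $0<\phi<1$. Producing a short list that contains each coordinate holding a fraction $\phi$ of $\|\beta\|_p^p$ takes $(1+o(1))\,p\log N/\log\frac{1}{1-\phi}$ measurements. At any fixed rate below this limit, decoding time polynomial in $\log N$ suffices.
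\end{abstract}

\section{Introduction}

A noiseless linear measurement of a compressible signal is shown to be worth a definite number of nats. We find this number in two standard recovery problems, optimizing over all measurement matrices and all decoders.

The signal is $\beta\in\mathbb{R}^N$ and the observation is $Y=X\beta$. The $n$ by $N$ matrix $X$ may have any distribution, provided it is independent of $\beta$, and it is known to the decoder. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and time is counted in operations on real numbers.

Barron and Joseph \cite{BJ} decode such superpositions in Gaussian noise at all rates below the Shannon capacity. In their codes the designer chooses the coefficients, with exponentially decaying powers. They point out that signal recovery differs in having unknown coefficients, and that its bounds do not take the form of a capacity. Here the coefficients are unknown, and the only noise is interference from terms too small to be found. Exact capacities nevertheless exist.

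The first problem concerns squared error. Let $T_j(\beta)$ be the sum of squares left after deleting the $j$ entries of largest magnitude. Take
\begin{equation}\label{regime}
L\to\infty,\qquad B=N/L\to\infty,\qquad \frac{L\log B}{n}\to R\in(0,\infty).
\end{equation}
A sequence of signals with $T_L(\beta)>0$ {\em obeys the power law} with exponent $s>0$ if
\begin{equation}\label{power}
T_{\lfloor xL\rfloor}(\beta)/T_L(\beta)\to x^{-2s}\quad\mbox{for every }x>0,
\end{equation}
in probability if the signals are random. Sorted magnitudes $j^{-1/p}$, with $0<p<2$, give $s=1/p-1/2$. Independent symmetric $p$-stable entries give the same exponent. The aim is $\|\hat\beta-\beta\|^2\le T_L(\beta)$, the accuracy of an oracle that reveals the $L$ largest terms.

We find that the capacity is
$$\Capacity=s \quad\mbox{nats per measurement.}$$
For $R<s$, independent Gaussian measurements and a polynomial-time decoder meet the aim, with probability tending to one, for every sequence obeying (\ref{power}) (Theorem 2). For $R>s$, no matrix and no decoder do so for the stable signals (Theorem 9). Thus $n$ measurements buy $s\,n/\log(N/n)$ terms. No other design improves the leading constant that Gaussian matrices guarantee for these signals.

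The second problem is a worst-case one. Fix $0<p\le2$ and $0<\phi<1$. Call coordinate $i$ of $\beta\ne0$ {\em heavy} if $|\beta_i|^p\ge\phi\|\beta\|_p^p$. The decoder must give a short list containing every heavy coordinate, with probability tending to one uniformly in $\beta$. The rate is now $R=\lim(\log N)/n$. We find that the capacity is
\begin{equation}\label{cp}
\Capacity_p=\frac1p\log\frac{1}{1-\phi}=\frac1p\log(1+snr_p),\qquad snr_p=\frac{\phi}{1-\phi}
\end{equation}
(Theorems 5 and 10). At $p=2$ this is Shannon's formula. For each $p$, a hardest signal is the exponential power allocation of \cite{BJ}, continued indefinitely. It follows that the best maximum-norm error attainable with high probability on the unit $\ell_p$ ball is $\frac12(1-e^{-pR})^{1/p}$ (Corollary 11).

The main difficulty is the converse for power laws. Under an arbitrary matrix the interference need not be close to Gaussian. We instead split the stable signal into many independent layers. By scaling, the informations that $Y$ carries about the individual layers add up to about $n/p$. The monotonicity of entropy in the central limit theorem then forces at least $n/2$ of this to be spent on terms that are not found. What remains is $sn$. Conditioning on the terms found makes the layers dependent, so we prove a form of the monotonicity theorem that tolerates weak dependence (Lemma 7).

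These are first-order results, and the converses concern vanishing failure probability. Condition (\ref{power}) is two-sided: we do not determine the constant for worst-case squared error over an entire $\ell_p$ ball or weak $\ell_p$ ball. Nor can the converse hold for every distribution obeying (\ref{power}), since one real measurement identifies a member of a finite set.

That order $L\log B$ random measurements suffice for compressible signals goes back to Cand\`es and Tao \cite{CT} and Donoho \cite{Don}. For guarantees in probability see \cite{CDD,Woj}. Lower bounds that determine orders of magnitude, in various models and ranges, are in \cite{FPRU,DIPW,PW,KW}. Donoho, Johnstone, Maleki and Montanari \cite{DJMM} obtain exact constants on $\ell_p$ balls and weak $\ell_p$ balls, for Gaussian matrices with $\ell_1$ decoding. Heavy-tailed signals under Gaussian measurement are studied in \cite{GCD}. Wu and Verd\'u \cite{WV} optimize over matrices for exact or stable recovery of signals with a discrete component. To our knowledge, the constant for power-law signals over all matrices and decoders has not been determined before.

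For heavy coordinates, order $\phi^{-p}\log N$ measurements are known to suffice \cite{CCF,CM,JST}. Price and Woodruff \cite{PW} derive recovery lower bounds from the Gaussian channel capacity, which is the idea behind the case $p=2$ of our converse. Jin, Kim and Rao \cite{JKR} find exact rates for a fixed number of terms in measurement noise, by analogy with the multiple-access channel.

Several of our ingredients are borrowed. The first decoder combines the adaptive successive decoding of \cite{BJ} with the update of hard thresholding pursuit \cite{Fou}. The second encodes indices by an error-correcting code, as in \cite{GLPS}, and links the pieces by short random tags, in the spirit of \cite{LNNT}. Geometrically scaled superpositions appear in the lower bound of \cite{DIPW}. The monotonicity theorem is due to Artstein, Ball, Barthe and Naor \cite{ABBN}, and our version builds on the proof by Madiman and Barron \cite{MB}.

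\section{The Decoders}

\subsection{Power-law signals}

Assume (\ref{regime}) with $R<s$, and choose $R<R_1<R_2<s$. All matrix entries are independent standard normal. A main block $X_*$ has $n_1=\lfloor nR/R_1\rfloor$ rows and observation $Y_*$. Half of the other rows form a starting block. The rest are divided equally into $J$ fitting blocks, where $J$ is a constant chosen in Theorem 2. The decoder keeps a list of $\bar L=\lceil(s/R+1)L\rceil$ indices.

\head{First Step:} Find the vector $\beta^0$ of least $\ell_1$ norm consistent with the starting block. Let $\Lc_1$ index its $\bar L$ entries of largest magnitude.

\head{Subsequent Steps:} Given $\Lc_k$, let $\hat\beta^k$ be the least squares fit supported on $\Lc_k$, computed from the $k$th fitting block alone. Form
$$z=\hat\beta^k+X_*^T(Y_*-X_*\hat\beta^k)/n_1,$$
and let $\Lc_{k+1}$ index the $\bar L$ entries of $z$ of largest magnitude. The output is $\hat\beta^J$.

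\subsection{Heavy coordinates}

Assume $(\log N)/n\to R$ with $0<R<\Capacity_p$. Choose $\eta>0$ and
$$r_0=2R(1+\eta)^2<r_1<r_2<r_3<2\Capacity_p.$$
Let $q$ be the least prime above $\log N$. Assign the indices distinct words of a Reed--Solomon code over $\mathbb{F}_q$, of dimension $k=\lceil\log N/\log q\rceil$ and length $\nu=\lceil(1+\eta)k\rceil$. For large $N$ we have $\nu\le q$, and the code corrects a fixed positive fraction of errors in time polynomial in $q$.

\head{The Matrix:} There are $\nu$ sections of $d=\lceil2\log q/r_0\rceil$ rows each. Together they use $(1+o(1))n/(1+\eta)$ rows. Each index $i$ independently receives a uniform sign $\xi_i$ and a uniform tag from a set of size $d^5$. A {\em cell} is a pair made of a tag and a field element. There are $Q=d^5q$ cells, so $2\log Q/d\to r_0$. In section $j$, the cell $c_j(i)$ of index $i$ consists of its tag and its $j$th code symbol. Let $\Phi$ be a $d$ by $Q$ standard normal matrix. The part of column $i$ in section $j$ is $\xi_i\Phi_{c_j(i)}$.

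\head{Inner Step:} Let $y$ be the observation in a section. For a set $V$ of cells, let $\Pi_V$ project onto the orthogonal complement of their columns. Select $V$ to minimize
$$f(V)=\log\big(\theta+\|\Pi_Vy\|^2/\|y\|^2\big)+r_2|V|$$
subject to $|V|\le K=\log(1+1/\theta)/r_2$. The constant $\theta$ comes from Lemma 3.

\head{Outer Step:} Keep the tags that are selected in at least half of the sections. For each such tag, form a word by taking from every section the symbol selected with that tag, or an arbitrary symbol if there is not exactly one. Decode the word, and list the resulting index if there is one.

The list has at most $2K$ members. The time is $(\log N)^{O(1)}$, with an exponent depending on $p$, $\phi$ and $R$.

\section{Reliability}

Consider the first decoder, for a deterministic sequence obeying (\ref{power}). Write $\Lambda=\log B$, and rescale so that $T_L(\beta)=L$. Since $T_j$ is convex in $j$, the $\lceil xL\rceil$th largest squared entry tends to $2s\,x^{-2s-1}$. Consequently the entries with $\beta_i^2\le2R_2u$ have sum of squares $(g(u)+o(1))L$, where
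$$g(u)=(R_2u/s)^{2s/(2s+1)}.$$
This function plays the role of the update function in \cite{BJ}. Its positive fixed point is $u_*=(R_2/s)^{2s}<1$, and iterates from any larger value decrease to $u_*$. For an index set $U$, let $\beta_U$ agree with $\beta$ on $U$ and vanish elsewhere.

\head{Lemma 1:} Let $u\ge u_*$ be fixed. If $\|\beta_{\Lc_k^c}\|^2\le(u+o_P(1))L$, then
$$\|\hat\beta^k-\beta_{\Lc_k}\|^2=o_P(L)\quad\mbox{and}\quad\|\beta_{\Lc_{k+1}^c}\|^2\le(g(u)+o_P(1))L.$$

\pf The $k$th fitting block has $n_2$ rows, with $n_2$ of order $n$, and is independent of $\Lc_k$. Given $\Lc_k$, the mean of $\|\hat\beta^k-\beta_{\Lc_k}\|^2$ is $\|\beta_{\Lc_k^c}\|^2\bar L/(n_2-\bar L-1)$. This gives the first claim.

Let $F$ index the $\lceil L\sqrt\Lambda\rceil$ largest entries of $\beta$. Then $|F|=o(n)$, and the entries outside $F$ are uniformly $o(1)$. With $U=\Lc_k\cap F$ we therefore have $\hat\beta^k=\beta_U+e$, where $e$ is supported on $\Lc_k$ and $\|e\|^2=o_P(L)$. Put $w=\beta_{U^c}$. Then
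$$z=z^U+e',\qquad z^U=\beta_U+X_*^TX_*w/n_1,\qquad e'=(I-X_*^TX_*/n_1)e.$$
There are $e^{O(n)}$ submatrices of $X_*$ with $\bar L$ columns. By Gaussian concentration all of them have operator norm $O(\sqrt n)$, with probability tending to one. Hence $e'$ has sum of squares $o_P(L)$, uniformly over sets of $\bar L$ coordinates.

Fix levels $\sqrt{2R_1u}<b_1<b_2<\sqrt{2R_2u}$, and then a sufficiently small $\epsilon>0$. Consider any fixed $U\subset F$ with $\|w\|^2\le(u+\epsilon)L$. Conditioning on $X_*w$ gives the representation
$$z^U=\beta+aw+\sigma\zeta,\qquad \sigma=\frac{\|w\|\chi}{n_1},\qquad a=\frac{\chi^2}{n_1}-1-\frac{\chi\,\zeta^Tw}{n_1\|w\|}.$$
Here $\chi^2$ is chi-square with $n_1$ degrees of freedom and $\zeta$ is an independent standard normal vector. Except with probability $e^{-cn}$, for some $c>0$, the following hold:
\begin{itemize}
\item[(i)] $|a|\le\epsilon$ and $\sigma^2\le(1+\epsilon)(u+\epsilon)R_1/\Lambda$;
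\item[(ii)] $\sigma^2\|\zeta_F\|^2\le\epsilon^3L$;
\item[(iii)] at most $\epsilon L$ indices have $\sigma|\zeta_i|>b_1$.
\end{itemize}
The first two follow from normal and chi-square tail bounds, using $|F|=o(n)$. For (iii), replace $\sigma$ by its bound in (i). Each index then qualifies with probability at most $2B^{-1-c'}$, for some $c'>0$. So the chance that more than $\epsilon L$ qualify is at most $(2eB^{-c'}/\epsilon)^{\epsilon L}$, which is exponentially small in $n$.

There are only $2^{|F|}=e^{o(n)}$ sets $U$. Thus (i)--(iii) hold, with probability tending to one, for the set the decoder actually produces.

Call $i$ exceptional if $|e'_i|>\epsilon$, or $\sigma|\zeta_i|>b_1$, or $i\in F$ and $\sigma|\zeta_i|>\epsilon$. At most $3\epsilon L$ indices are exceptional. Any other index has $|z_i|<b_2$ if $i\notin F$, and $|z_i-\beta_i|\le\epsilon|\beta_i|+2\epsilon$ if $i\in F$. So for an index that is not exceptional,
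$$\beta_i^2>2R_2u\ \Longrightarrow\ |z_i|>b_2\ \Longrightarrow\ \beta_i^2>2R_1u.$$
Since $u\ge u_*$, at most $(s/R+o(1))L$ indices satisfy the last inequality. Hence fewer than $\bar L$ indices have $|z_i|>b_2$, and all of them are in $\Lc_{k+1}$.

Let $E$ consist of the indices outside $\Lc_{k+1}$ with $\beta_i^2>2R_2u$. These are exceptional, lie in $F$, and have $|z_i|\le b_2$. Therefore
$$(1-\epsilon)\|\beta_E\|\le b_2\sqrt{3\epsilon L}+\sigma\|\zeta_F\|+\|e'_E\|=O(\sqrt{\epsilon L}).$$
The other unlisted entries contribute at most $(g(u)+o(1))L$. Since $\epsilon$ was arbitrary, the second claim follows. \done

\head{Theorem 2:} Assume (\ref{regime}) with $R<s$, and let $X$ have independent standard normal entries. For a suitable $J$ depending only on $R$ and $s$, the first decoder runs in polynomial time, and for every signal sequence obeying (\ref{power}),
$$P\{\|\hat\beta-\beta\|^2\le T_L(\beta)\}\to1.$$

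\pf We use the following result of Wojtaszczyk \cite{Woj}; see also \cite[Sec.~11.4]{FR}. There are absolute constants $c,C$ such that, for fixed $\beta$ and an $n_0$ by $N$ Gaussian matrix, the least $\ell_1$ norm solution has $\|\beta^0-\beta\|^2\le C\,T_j(\beta)$ for $j=\lfloor cn_0/\log(eN/n_0)\rfloor$. This holds with probability tending to one as $n_0$ and $N/n_0$ grow.

For the starting block, $j$ is at least a constant multiple of $L$. Also $\|\beta_{\Lc_1^c}\|\le2\|\beta^0-\beta\|+T_{\bar L}(\beta)^{1/2}$. So the hypothesis of Lemma 1 holds at $k=1$ for a constant $u_1>u_*$ that does not depend on $J$. Put $u_{k+1}=g(u_k)$ and choose $J$ with $u_J<1$. The lemma gives $\|\hat\beta^J-\beta\|^2\le(u_J+o_P(1))L$, as required.

For random signals, condition on $\beta$ along subsequences on which (\ref{power}) holds almost surely. \done

\vspace{0.15cm}
Now consider the second decoder, and rescale so that $\|\beta\|=1$. The ideal form of its criterion, for a set $U$ of indices, is
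$$f_0(U)=\log\big(\theta+\|\beta_{U^c}\|^2\big)+r_2|U|.$$
The next lemma compares an arbitrary signal with an exponential power allocation.

\head{Lemma 3:} There is $\theta>0$, depending only on $p,\phi,r_2,r_3$, such that every $U$ omitting a heavy index has $f_0(U)\ge\min f_0+(r_3-r_2)/2$.

\pf Let $y_1\ge y_2\ge\cdots$ be the squared entries outside $U$, followed by zeros, and let $t_j=\sum_{i>j}y_i$. By hypothesis $y_1^{p/2}\ge\phi\|\beta\|_p^p\ge\phi$. Put $\rho=e^{-r_3}$. Since $r_3<2\Capacity_p$, we have $1-\rho^{p/2}<\phi$. So we may fix $h$ with
$$\phi(1-\rho^{hp/2})>1-\rho^{p/2}.$$

Suppose that $t_j\ge\rho^jt_0$ for all $j\le h$. Set $x_j=t_0(1-\rho)\rho^{j-1}$. The partial sums $\sum_{i\le j}(x_i-y_i)=t_j-\rho^jt_0$ lie in $[0,t_j]$, and in particular $x_1\ge y_1$. The weights $y_j^{p/2-1}$ are nondecreasing. Concavity and summation by parts give
$$\sum_{j\le h}\big(x_j^{p/2}-y_j^{p/2}\big)\le\frac p2\sum_{j\le h}y_j^{p/2-1}(x_j-y_j)\le y_h^{p/2-1}t_h\le\sum_{j>h}y_j^{p/2}.$$
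Hence $y_1^{p/2}(1-\rho^{hp/2})/(1-\rho^{p/2})\le\|\beta\|_p^p\le y_1^{p/2}/\phi$. This contradicts the choice of $h$.

So $t_j<\rho^jt_0$ for some $1\le j\le h$. Adding those $j$ indices to $U$ changes $f_0$ by at most $\log(e^{-r_3j}+\theta\phi^{-2/p})+r_2j$. For small $\theta$ this is at most $-(r_3-r_2)/2$. \done

\head{Lemma 4:} Let $F=\{i:|\beta_i|>1/d\}$. Uniformly in $\beta$ and in the section, the following holds with probability $1-o(1)$. The members of $F$ have distinct tags, every selected cell is the cell of a member of $F$, and the cell of every heavy index is selected.

\pf Since $|F|\le d^2$, the tags on $F$ are distinct except with probability at most $1/d$. In section $j$ we observe $y=\Phi v$, where $v_c=\sum_{c_j(i)=c}\xi_i\beta_i$. Let $v^0$ be the contribution to $v$ of the indices outside $F$. Two indices share a cell with probability at most $d^{-5}$, so
$$\E\|v\|^2=1,\qquad \mathrm{Var}\,\|v\|^2\le2d^{-5},\qquad \E\|v^0\|_4^4\le d^{-2}+3d^{-5}.$$
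We may therefore condition on tags and signs for which the tags on $F$ are distinct, $\|v\|^2=1+o(1)$, and $\|v^0\|_\infty\le d^{-1/4}$.

Consider a set $V$ of at most $K$ cells. It consists of the cells of some $U\subset F$ together with $a$ further cells. Put $y_V=\Phi v_{V^c}$. With probability $1-o(1)$, uniformly in $V$,
\begin{equation}\label{norms}
\|y_V\|^2/d=\|\beta_{U^c}\|^2+o(1).
\end{equation}
For $a=0$ this is chi-square concentration over at most $(d^2+1)^K$ sets. Further cells move $y_V$ by $o(\sqrt d)$. Indeed their coefficients are at most $d^{-1/4}$, and all $Q=e^{O(d)}$ columns have norm $O(\sqrt d)$.

We have $\Pi_Vy=\Pi_Vy_V$, and $y_V$ is independent of the columns in $V$. For nonempty $V$ with $y_V\neq0$, the ratio $\|\Pi_Vy_V\|^2/\|y_V\|^2$ thus has the beta distribution with parameters $(d-|V|)/2$ and $|V|/2$. Its chance of falling below a fixed $x\in(0,1)$ is at most $x^{d/2}e^{o(d)}$. There are at most $e^{ar_0d/2+o(d)}$ sets with a given $a$. So with probability $1-o(1)$ every ratio is at least $(1-o(1))e^{-r_1a}$. With (\ref{norms}) this gives, uniformly in $V$,
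$$f(V)\ge f_0(U)+(r_2-r_1)a-o(1).$$

Let $U^*$ minimize $f_0$. Comparison with the empty set gives $|U^*|\le K$. Comparison with $U^*\setminus\{i\}$ gives $\beta_i^2\ge\theta(e^{r_2}-1)$ for $i\in U^*$, so $U^*\subset F$ for large $d$. By (\ref{norms}), its cells have $f\le f_0(U^*)+o(1)$. The selected set therefore has $a=0$ and $f_0(U)\le\min f_0+o(1)$. Lemma 3 completes the proof. \done

\head{Theorem 5:} Fix $0<p\le2$ and $0<\phi<1$. Let $N\to\infty$ and $(\log N)/n\to R$, with $0<R<\Capacity_p$. The second decoder returns a list of bounded size in time $(\log N)^{O(1)}$. The list contains every heavy index with probability tending to one, uniformly in $\beta\ne0$.

\pf By Lemma 4 and Markov's inequality, the conclusion of that lemma fails in a fraction $o_P(1)$ of the sections. In every other section, the tag of each heavy index is selected with exactly one symbol, the correct one. These tags are kept, and the outer code corrects the remaining symbols. \done

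\section{Rates Above Capacity}

We begin with the monotonicity theorem under weak dependence. Write $\nn{F}^2=\E\|F\|^2$. A subscript or superscript $-l$ refers to all members of a family other than the $l$th. We use the identity of \cite{GSV}: for square-integrable $F$ and independent standard normal $Z'$, the derivative of $I(F;\sqrt\gamma F+Z')$ in $\gamma$ is half the minimum mean squared error, which is nonincreasing in $\gamma$. We also use its equivalent, de Bruijn's identity. The first lemma replaces the Efron--Stein inequality.

\head{Lemma 6:} Let $D$ be discrete, and let $V_1,\dots,V_m$ be random vectors with $\sum_lI(V_l;V_{-l}|D)\le\delta$. Let $Z$ be standard normal in $\mathbb{R}^n$ and independent of $D$. Let $F=\E[Z|S,D]$, where $S$ is a function of $V_1,\dots,V_m$. If each $F_l$ is a function of $(V_{-l},D)$, then
$$\sum_l\nn{F-F_l}^2\ge\nn{F}^2-3\sqrt{n\delta}.$$

\pf Let $O=\sqrt\gamma F+Z'$, with $Z'$ standard normal and independent of everything else. Then $\E[F|O,D]=\E[Z|O,D]$. A law with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from the standard normal. Hence
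$$\nn{\E[F|O,D]}^2\le2I(Z;O|D)\le2I(F;O|D)\le\gamma\nn{F}^2\le\gamma n.$$
The identity of \cite{GSV} now gives $I(F;O|D)\ge(\gamma/2)(\nn{F}^2-\gamma n)$. In the other direction, the chain rule gives
\begin{align*}
I(F;O|D)&=\sum_lI(V_l;O|V_1,\dots,V_{l-1},D)\\
&\le\sum_l\big[I(V_l;V_{-l}|D)+I(V_l;O|V_{-l},D)\big]\le\delta+\frac\gamma2\sum_l\nn{F-F_l}^2.
\end{align*}
Combine the two bounds at $\gamma=\sqrt{2\delta/n}$, or let $\gamma\to0$ if $\delta=0$. \done

\head{Lemma 7:} Let $m\ge2$ and $\lambda=(m-1)/m$. Let $W_1,\dots,W_m$ be random vectors in $\mathbb{R}^n$ with sum $Y$ and with $\E\log(1+\|W_l\|)<\infty$. Suppose they are bounded given each value of a discrete variable $D$, and that $\sum_lI(W_l;W_{-l}|D)\le\delta$. With $Z$ an independent standard normal vector, put
$$H_0(t)=h(Y+\sqrt tZ\,|\,D),\qquad H_1(t)=\frac1m\sum_lh(Y+\sqrt tZ\,|\,W_l,D).$$
Then $\Delta(t)=H_0(t)-H_1(\lambda t)$ satisfies
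$$\Delta(t_0)\ge\Delta(t_1)-C_m\sqrt{n\delta}\,\big(1+\log(t_1/t_0)\big)$$
for $0<t_0<t_1$, where $C_m$ depends only on $m$.

\pf Let $V_l=W_l+\sqrt{t/m}\,Z_l$ with independent standard normal $Z_l$. Write
$$S=\sum_lV_l=Y+\sqrt tZ,\qquad S_l=S-V_l=Y-W_l+\sqrt{\lambda t}\,Z^{(l)},$$
where $Z$ and $Z^{(l)}$ are standard normal. Up to sign, the relevant score functions are
$$\psi=\frac{\E[Z|S,D]}{\sqrt t},\qquad\psi_l=\frac{\E[Z^{(l)}|S_l,D]}{\sqrt{\lambda t}},\qquad\tilde\psi_l=\frac{\E[Z^{(l)}|S_l,W_l,D]}{\sqrt{\lambda t}}.$$
Conditioning also on $Z_l$ leaves $\tilde\psi_l$ unchanged, and $\E[Z^{(l)}|Z]=\sqrt\lambda Z$. It follows that $\E[\tilde\psi_l|S,D]=\psi$. Expanding the square and applying de Bruijn's identity,
\begin{equation}\label{deriv}
\sum_l\nn{\psi-\lambda\tilde\psi_l}^2-\nn{\psi}^2=(m-1)\Big(\frac\lambda m\sum_l\nn{\tilde\psi_l}^2-\nn{\psi}^2\Big)=-2(m-1)\Delta'(t).
\end{equation}

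By data processing, the $V_l$ satisfy the hypothesis of Lemma 6. Since $\psi_l$ is a function of $(V_{-l},D)$, that lemma gives
$$\sum_l\nn{\psi-\lambda\psi_l}^2\ge\nn{\psi}^2-3\sqrt{n\delta}/t.$$
Also $\nn{\psi-\lambda\psi_l}\le2\sqrt{n/t}$. Comparing with (\ref{deriv}),
\begin{equation}\label{slope}
2(m-1)\Delta'(t)\le\frac{3\sqrt{n\delta}}t+4\sqrt{\frac nt}\,\sum_l\nn{\tilde\psi_l-\psi_l}.
\end{equation}

Finally $\E[\tilde\psi_l|S_l,D]=\psi_l$, so de Bruijn's identity shows that $I(W_l;S_l|D)$ has derivative $-(\lambda/2)\nn{\tilde\psi_l-\psi_l}^2$ in $t$. These informations are nonnegative and sum to at most $\delta$. Hence $\sum_l\int\nn{\tilde\psi_l-\psi_l}^2dt\le4\delta$. Integrate (\ref{slope}) from $t_0$ to $t_1$ and apply the Cauchy--Schwarz inequality. \done

\vspace{0.15cm}
The error in Lemma 7 grows with the range of scales. The next lemma keeps that range short for every matrix. A symmetric $p$-stable variable has characteristic function $e^{-|\omega|^p}$. For $0<p<2$, its tail probability $P\{|\beta_i|>x\}$ is asymptotic to a positive multiple of $x^{-p}$. As before, $\Lambda=\log B$.

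\head{Lemma 8:} Assume (\ref{regime}). Let $\beta$ have independent symmetric $p$-stable entries, with $0<p<2$, and let $X$ be a fixed matrix of rank $n$. After an invertible linear change of coordinates, $Y=X\beta$ satisfies $h(Y)\ge-O(n)$ and
$$I(Y;Y+\sqrt tZ)=o(n)\quad\mbox{for }t\ge\tfrac12\Lambda^{4/p}.$$
Both bounds are uniform in $X$.

\pf Lewis's theorem (\cite{Lew}, and \cite{SZ} for $p<1$) gives coordinates in which the nonzero columns are $c_i^{1/p}u_i$, with unit vectors $u_i$ and $\sum_ic_iu_iu_i^T=I$. In particular $c_i\le1$ and $\sum_ic_i=n$. For such a system, the geometric Brascamp--Lieb inequality \cite{Ball} states that $\int\prod_if(u_i^T\omega)^{c_i}d\omega\le(\int f)^n$ for $f\ge0$. With $f(x)=e^{-|x|^p}$, the integrand is the characteristic function of $Y$. So $Y$ has a density bounded by $e^{O(n)}$, which proves the first claim.

Put $M=\Lambda^{2/p}$ and $x_i=c_iM^{-p}$. Write $c_i^{1/p}\beta_i=Mk_i+r_i$, where $k_i$ is the integer nearest to $c_i^{1/p}\beta_i/M$. The tail bound gives $P\{|k_i|\ge j\}=O(x_ij^{-p})$ for $j\ge1$, and therefore $H(k_i)=O(x_i\log(e/x_i))$. By concavity,
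$$\sum_iH(k_i)=O\big(n\Lambda^{-2}\log(eN\Lambda^2/n)\big)=o(n).$$
The $r_i$ are independent and symmetric, with $\E r_i^2=O(x_iM^2)$. Conditioning on the $k_i$, we obtain
$$I(Y;Y+\sqrt tZ)\le\sum_iH(k_i)+\frac1{2t}\sum_i\E r_i^2=o(n).$$
\done

\head{Theorem 9:} Let $s>0$ and $1/p=s+1/2$. Assume (\ref{regime}), and let $\beta$ have independent symmetric $p$-stable entries. Then $\beta$ obeys (\ref{power}). If any sequence of random matrices and decoders has $P\{\|\hat\beta-\beta\|^2\le T_L(\beta)\}\to1$, then $R\le s$.

\pf Define $b$ by $NP\{|\beta_i|>b\}=L$. For fixed $x>0$, the number of entries of magnitude above $bx^{-1/p}$ is $(x+o_P(1))L$. The sum of squares of the other entries has mean $(1+o(1))Lb^2x^{-2s}/(2s)$ and variance $O(Lb^4)$. This proves (\ref{power}), and shows that $T_L(\beta)=(1+o_P(1))Lb^2/(2s)$.

By averaging, fix the matrix and any randomness of the decoder so that the success probability still tends to one. We may take $X$ to have rank $n$, and use the coordinates of Lemma 8. Fix $m\ge2$ and $0<\eta<1$, and then a small $\epsilon>0$. Constants in $O(\cdot)$ may depend on these choices.

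\vspace{0.1cm}
\noindent{\em The terms found.} Let $\Lc=\{i:|\hat\beta_i|>\epsilon^2b\}$. Each member has either $|\beta_i|$ or $|\hat\beta_i-\beta_i|$ above $\epsilon^2b/2$. So $|\Lc|\le CL$ with probability tending to one, for some constant $C$. Replace $\Lc$ by the empty set when this fails.

Let $A=\{i:|\beta_i|>m\epsilon b\}$. When no replacement occurs, each $i\in A\setminus\Lc$ has $|\hat\beta_i-\beta_i|\ge(1-\epsilon)|\beta_i|$, and hence
$$\|\hat\beta-\beta\|^2\ge(1-\epsilon)^2\big(T_{|A\cap\Lc|}(\beta)-T_{|A|}(\beta)\big).$$
Here $T_{|A|}/T_L\to(m\epsilon)^{2sp}$. For small $\epsilon$, (\ref{power}) therefore forces $|A\cap\Lc|\ge(1-\eta)L$ with probability tending to one.

Represent $\beta$ as $\beta^1+\cdots+\beta^m$, where the layers are independent copies of $m^{-1/p}\beta$. Put
$$W_l=X\beta^l,\qquad A_l=\{i:|\beta^l_i|>\epsilon b\},\qquad D_l=A_l\cap\Lc.$$
Each $\E|A_l|$ is of order $L$. Since $A\subset\bigcup_lA_l$,
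\begin{equation}\label{found}
\sum_l\E|D_l|\ge(1-\eta-o(1))L.
\end{equation}
Let $D_0$ be the larger of $\lceil\log\max_{i,l}|\beta_i^l|\rceil$ and a fixed integer, chosen so large that $H(D_0)\le1$. Put $D=(D_0,D_1,\dots,D_m)$. Given $D$, the $W_l$ are bounded.

\vspace{0.1cm}
\noindent{\em Their information.} A random index set of mean size $a$ has entropy at most $a\log(eN/a)\le a\Lambda+L$. In particular $H(D)=O(n)$. The set $A_l$ has independent, identically distributed indicators, so $H(A_l)\ge\Lambda\E|A_l|-O(L)$. It follows that
$$H(D_l)\ge H(A_l)-H(A_l\setminus D_l)\ge\Lambda\E|D_l|-O(L).$$
Since $D_l$ is a subset both of $A_l$ and of $\Lc$, we have $H(D_l|\beta^l)=O(L)$ and $H(D|Y)=O(L)$. Therefore
\begin{align}
I(\beta^l;Y)&\ge I(\beta^l;D)+I(\beta^l;Y|D)-H(D|Y)\nonumber\\
&\ge\Lambda\E|D_l|+I(W_l;Y|D)-O(L).\label{split}
\end{align}
By stability, $Y-W_l$ has the law of $\lambda^{1/p}Y$, where $\lambda=(m-1)/m$. The entropy $h(Y)$ is finite, by Lemma 8 and the finite logarithmic moment. So the left side of (\ref{split}) is exactly
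\begin{equation}\label{total}
I(\beta^l;Y)=h(Y)-h(Y-W_l)=\frac np\log\frac1\lambda.
\end{equation}

\vspace{0.1cm}
\noindent{\em The information in the rest.} The layers remain nearly independent given $D$. Indeed, by their unconditional independence,
\begin{align*}
I(\beta^l;\beta^{-l}|D)&=I(\beta^l;D|\beta^{-l})-I(\beta^l;D)\\
&\le H(D|\beta^{-l})-H(D_l)+H(D_l|\beta^l)\le1+\sum_{j=1}^mH(D_j|\beta^j)=O(L).
\end{align*}
Thus Lemma 7 applies with $\sqrt{n\delta}=O(n/\sqrt\Lambda)$.

Take $t_1=\Lambda^{4/p}$. We have $H_0(t_1)\ge(n/2)\log(2\pi et_1)$. Dropping the conditioning on $D$ and using Lemma 8 gives $H_1(\lambda t_1)\le(n/2)\log(2\pi e\lambda t_1)+o(n)$. Hence $\Delta(t_1)\ge(n/2)\log(1/\lambda)-o(n)$.

The function $H_1$ is nondecreasing. It is at most $O(n\log\Lambda)$ at $\lambda t_1$, and everywhere at least $h(Y-W_1)-H(D)\ge-O(n)$. So among the points $t_0=\lambda^jt_1$ with $1\le j\le\Lambda^{1/4}$, there is one at which
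$$H_1(t_0)-H_1(\lambda t_0)=O(n\Lambda^{-1/4}\log\Lambda)=o(n).$$
At this point the error in Lemma 7 is $O(n\Lambda^{-1/4})=o(n)$. By data processing,
\begin{equation}\label{leak}
\frac1m\sum_lI(W_l;Y|D)\ge H_0(t_0)-H_1(t_0)\ge\Delta(t_0)-o(n)\ge\frac n2\log\frac1\lambda-o(n).
\end{equation}

Sum (\ref{split}) over $l$, and substitute (\ref{found}), (\ref{total}) and (\ref{leak}). After division by $n$, the limit is
$$(1-\eta)R\le\Big(\frac1p-\frac12\Big)\,m\log\frac m{m-1}.$$
Let $\eta\to0$ and $m\to\infty$. \done

\vspace{0.15cm}
For heavy coordinates, scaling alone gives the converse.

\head{Theorem 10:} Fix $0<p\le2$ and $0<\phi<1$. Let $N\to\infty$ and $(\log N)/n\to R$. Suppose some random matrix and decoder give a list of size $N^{o(1)}$ that contains every heavy index with probability tending to one, uniformly in $\beta\ne0$. Then $R\le\Capacity_p$.

\pf Fix $\alpha>0$ with $\alpha^p<1-\phi$. Let $I_0,I_1,\dots$ be independent uniform indices, let $e_i$ be the coordinate vectors, and let $G$ be an independent standard normal vector. Take
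$$\beta=\sum_{j\ge0}\alpha^je_{I_j}+\tau G,$$
with $\tau>0$ so small that $\|\tau G\|_p=o_P(1)$. Any fixed number of the $I_j$ are distinct with probability tending to one, so
\begin{equation}\label{geom}
\beta_{I_0}=1+o_P(1),\qquad\|\beta\|_p^p=(1-\alpha^p)^{-1}+o_P(1).
\end{equation}
Thus $I_0$ is heavy, and is listed, with probability tending to one. Fano's inequality for lists gives $I(I_0;Y|X)\ge(1-o(1))\log N$.

Now fix $X$ and discard dependent rows. The Gaussian term makes $h(Y)$ finite. Given $I_0$, the vector $\beta-e_{I_0}$ has the law of $\alpha\beta$ plus an independent Gaussian vector. Hence $h(Y|I_0)\ge h(Y)+n\log\alpha$, that is, $I(I_0;Y)\le n\log(1/\alpha)$. We conclude that $R\le\log(1/\alpha)$. Let $\alpha^p$ increase to $1-\phi$. \done

\head{Corollary 11:} Fix $0<p\le2$, and let $N\to\infty$ with $(\log N)/n\to R\in(0,\infty)$. Call $\epsilon$ attainable if some random matrix and decoder have $P\{\|\hat\beta-\beta\|_\infty\le\epsilon\}\to1$, uniformly over $\|\beta\|_p\le1$. The infimum of the attainable values is
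$$\epsilon_*=\tfrac12\big(1-e^{-pR}\big)^{1/p}.$$

\pf Let $\epsilon_*<\epsilon'<\epsilon<1/2$ and put $\phi=(2\epsilon')^p$, so that $R<\Capacity_p$. Apply Theorem 5. Its matrix leaves $n_0\to\infty$ rows unused. Fill them with an independent standard normal matrix $G$, and set $\tilde\beta=G^TG\beta/n_0$. Each $\tilde\beta_i$ is unbiased with variance at most $2/n_0$. Report $\tilde\beta_i$ for listed indices, and $\tilde\beta_i$ clipped to $[-\epsilon',\epsilon']$ for the others.

Unlisted indices with $|\beta_i|\le\epsilon-\epsilon'$ have error at most $\epsilon$. Only boundedly many indices remain, and for all of them $\tilde\beta_i-\beta_i=o_P(1)$. With probability tending to one, the unlisted ones have $|\beta_i|<2\epsilon'$, and so have error at most $\epsilon'+o_P(1)$. Thus $\epsilon$ is attainable.

Conversely, let $\epsilon<\epsilon_*$. Choose $c>2\epsilon$ and $\alpha>e^{-R}$ with $c^p<1-\alpha^p$. Multiply the signal in the proof of Theorem 10 by $c$. By (\ref{geom}) it lies in the unit ball with probability tending to one. If $\epsilon$ were attainable, then with probability tending to one the set $\{i:|\hat\beta_i|>c/2\}$ would contain $I_0$ and have at most $(c/2-\epsilon)^{-p}$ members. The proof of Theorem 10 would then give $R\le\log(1/\alpha)$, a contradiction. \done

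\end{document}
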